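# Instance-Optimal Frequency Estimation Against Manipulation Attacks under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known guarantees for frequency estimation under $\epsilon$-local differential privacy (LDP) let an attacker who controls a fraction $\alpha$ of the $n$ users cause an $\ell_1$ error that grows with the alphabet size $d$. For RobustLDP, with $\epsilon\le\ln d$, the bound is $O(\alpha\sqrt{d\ln n/\Lambda})$, in which $\Lambda=(e^\epsilon-1)(1-e^{-\epsilon})$. We replace the alphabet size by the shape of the data. We give a non-interactive protocol, told neither $\alpha$ nor the frequency vector $\mu$, whose manipulation error is $O(\min_r\{\mathrm{tail}_r(\mu)+\alpha(1+\sqrt{r/\Lambda})\})$ for all $n,d,\epsilon,\alpha$. Here $\mathrm{tail}_r(\mu)$ is the mass outside the $r$ most frequent symbols. For i.i.d. data whose largest frequency is bounded away from one, this term is optimal at every $\mu$, even among sequentially interactive protocols that know $\alpha$ and know each entry of $\mu$ within a factor of two. Under the same assumptions, our total error is at most a constant times the minimax error of protocols that know the unlabeled frequencies up to a large absolute constant factor. The optimal aggregator is not computationally efficient. A variant that runs in time $O(nd+d\ln d)$ loses only logarithmic factors.**

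## 1. Introduction

Local differential privacy (LDP) allows a server to learn population statistics while each user reveals only a randomized report. Every report carries a weak signal, which the server has to amplify. Forged reports are amplified as well, so a small coalition can distort the result. This is known as a *manipulation attack* [2], [3].

**Existing Defenses.** Suppose that $q=\alpha n$ of the $n$ users are corrupted and that the alphabet has $d$ symbols. For $\epsilon\le1$, Cheu et al. [2] limit the additional $\ell_1$ error to $\tilde O(\alpha\sqrt d/\epsilon)$. Acharya et al. [4] show that $\Omega(\min\{1,\alpha\sqrt d/\epsilon\})$ is unavoidable in the worst case. Chhor and Sentenac [5] obtain $O(\alpha\sqrt{d\ln(1/\alpha)}/\epsilon)$ for small, known $\alpha$. Zhao et al. [1] cover larger privacy budgets with RobustLDP, whose manipulation error is $O(\alpha\sqrt{d\ln n/e^\epsilon})$ for $1\le\epsilon\le\ln d$.

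For constant $\epsilon$, all these guarantees become vacuous once $\alpha$ reaches $1/\sqrt d$. However, the lower bounds in [2], [4] come from nearly uniform data, while the frequencies of words or web pages are highly skewed. The existing theory does not say how much damage an attacker can do to a given distribution, or whether one protocol can be optimal for different distributions at once.

**Our Proposal.** We answer both questions up to constant factors, for i.i.d. data that are not close to a point mass. Users run ordinary local hashing. The server estimates the mass of every *set* of symbols by a vote in which each user has one ballot, and then finds a frequency vector that agrees with all the votes. The resulting manipulation error has no logarithmic factor and no explicit dependence on $d$. Table 1 gives examples.

TABLE 1: Upper bounds on the manipulation error for $\epsilon\le\ln d$. Here $y=\alpha/\sqrt\Lambda\in(0,1/2]$, with $\Lambda\asymp\epsilon^2$ for $\epsilon\le1$ and $\Lambda\asymp e^\epsilon$ for $\epsilon\ge1$.

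| Frequency vector | RobustLDP [1] | Theorem 1 |
|---|---|---|
| arbitrary | $y\sqrt{d\ln n}$ | $y\sqrt d$ |
| $r$ nonzero entries | $y\sqrt{d\ln n}$ | $\alpha+y\sqrt r$ |
| $\mu_j\propto j^{-\omega}$, fixed $\omega>1$ | $y\sqrt{d\ln n}$ | $\alpha+y^{(2\omega-2)/(2\omega-1)}$ |
| $\mu_j\propto2^{-j}$ | $y\sqrt{d\ln n}$ | $\alpha+y\sqrt{\ln(1/y)}$ |

Our contributions are the following.

- We prove an instance-dependent error bound for all $n,d,\epsilon,q$, for fixed or independently sampled data (Theorem 1). For $\epsilon\le\ln d$, its worst case is the bound of [1, Theorem 1] without the factor $\sqrt{\ln n}$. The aggregator takes at least exponential time in $d$.
- We prove a matching lower bound in a constant-factor neighborhood of every $\mu$ whose largest entry is bounded away from one, with relabelings of the symbols allowed (Theorem 2). It holds for i.i.d. data and sequentially interactive protocols.
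- We give a fast aggregator that attains the same upper bound up to logarithmic factors (Theorem 3).
- We extend Theorem 1 to $\ell_1$ mean estimation. For $1\le\epsilon\le\ln d$, this improves the dependence on $\epsilon$ in [1, Theorem 2] exponentially (Corollary 2).

**Roadmap.** Sections 2 and 3 fix the model, and Section 4 explains the approach. Sections 5 to 7 contain the protocols and their guarantees, which Section 8 evaluates on standard distributions. Section 9 reviews related work and Section 10 concludes. The main proofs are in the appendices.

## 2. Preliminaries

### 2.1. Local Differential Privacy

**Definition 1.** *A randomizer $Q$ is $\epsilon$-LDP if $\mathrm P(Q(x)\in O)\le e^\epsilon\,\mathrm P(Q(x')\in O)$ for all inputs $x,x'$ and all measurable sets $O$.*

In an $\epsilon$-LDP protocol, each user sends one message through such a randomizer. The protocol is *non-interactive* if the randomizers depend only on public coins. It is *sequentially interactive* if they may also depend on the messages received earlier. Throughout, $d\ge2$, $\epsilon>0$, and
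$$\Lambda=(e^\epsilon-1)(1-e^{-\epsilon}).$$

### 2.2. Notation and Standard Inequalities

Let $\Delta$ be the probability simplex on $[d]$. For a vector $v$, write $v(A)=\sum_{j\in A}v_j$. The sorted entries of $\mu\in\Delta$ are $\mu_{(1)}\ge\dots\ge\mu_{(d)}$, and $\mathrm{tail}_r(\mu)=\sum_{j>r}\mu_{(j)}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Besides the inequalities of Hoeffding and Pinsker, we use the following facts [6], [7].

- **Bennett.** If $X$ is a sum of independent centered variables in $[-1,1]$ and $\mathrm{Var}X\le V$, then $\mathrm P(|X|\ge x)\le2\exp(-\frac x2\ln(1+x/V))$.
- **Efron–Stein.** If a function of $n$ independent variables changes by at most $c$ when one variable changes, then its variance is at most $nc^2/4$.
- **Maximal inequality.** If each of $X_1,\dots,X_J$ is a sum of at most $V$ independent centered Bernoulli$(1/k)$ variables, then $\mathbb E\max_j|X_j|\lesssim\sqrt{V\ln(2J)/k}+\ln(2J)$. For $k=2$ the last term can be dropped.
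- **Fano.** Given $J$ equally likely distributions with pairwise KL divergence at most $I$, every test errs with probability at least $1-(I+\ln2)/\ln J$.

## 3. Problem Formulation and Existing Solutions

### 3.1. Threat Model

We adopt the threat model of [1].

**Attacker's goals.** The attacker tries to make $\|\hat\mu-\mu\|_1$ large.

**Attacker's capabilities.** It selects at most $q=\alpha n$ users and replaces their messages arbitrarily. We write $Y_i$ for the honest message of user $i$ and $Z_i$ for the received one.

**Attacker's knowledge.** It knows the protocol and $\mu$. It may select the users after seeing the public coins and all honest messages. In an interactive protocol, it decides on each message when that message is sent.

### 3.2. Problem Formulation

**Frequency estimation.** The values $x_1,\dots,x_n\in[d]$ are independent, and the target is
$$\mu_j=\frac1n\sum_{i=1}^n\mathrm P(x_i=j).$$
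Deterministic values give the empirical frequencies studied in [1]. Identically distributed values give distribution estimation.

**Instance optimality.** For $\mathcal P\subseteq\Delta$, define
$$\mathcal R(\mathcal P)=\inf_{\text{protocol}}\ \sup_{\mu'\in\mathcal P}\ \sup_{\text{attack}}\ \mathbb E\|\hat\mu-\mu'\|_1 ,$$
in which the data are i.i.d. from $\mu'$. The infimum is over sequentially interactive $\epsilon$-LDP protocols, which may depend on $\mathcal P$ and $q$. Let
$$\mathcal B_K(\mu)=\{\mu'\in\Delta:\ \mu_j/K\le\mu'_j\le K\mu_j\text{ for all }j\},$$
and let $\mathcal B^*_K(\mu)$ consist of all coordinate permutations of its members.

Thus $\mathcal R(\mathcal B_K^*(\mu))$ is the best guarantee available to a designer who is told the unlabeled frequencies within a factor $K$. A protocol is *instance-optimal at $\mu$* if its error at $\mu$ is $O(\mathcal R(\mathcal B_K^*(\mu)))$ for an absolute constant $K$. This notion combines the multiplicative neighborhoods of [8] with the unlabeled benchmark of [9].

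### 3.3. Existing Solutions

**RobustLDP.** Each user receives a random partition of $[d]$ into equal groups and reports a group index by randomized response. The server averages the reports linearly. For $\epsilon\le\ln d$, Theorem 1 of [1] reads
$$\mathbb E\|\hat\mu-\mu\|_1\lesssim\frac d{\sqrt{n\Lambda}}+\alpha\sqrt{\frac{d\ln n}\Lambda}.\tag{1}$$

**Drawbacks.** Both terms of (1) charge for every symbol, including those that nobody holds. The second term also pays a logarithm, because the attacker can select the users whose partitions suit it best.

## 4. Our Proposal

### 4.1. Intuitions

Two probability vectors have equal mass, so their $\ell_1$ distance is twice the mass that one of them misses. It therefore suffices not to underestimate the $r$ most frequent symbols. All the others cost at most $\mathrm{tail}_r(\mu)$ together. The server does not know which symbols are frequent, so it estimates the mass of every set.

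A report supports about a $1/k$ fraction of any set $A$ by chance, with $k\approx e^\epsilon$. We record only whether it supports more than this share. This single bit yields an exactly unbiased estimate of $\mu(A)$, which no report can move by more than $O(1+\sqrt{|A|/\Lambda})/n$. Since this limit is the same for all users, selecting them adaptively no longer earns the attacker a logarithm.

### 4.2. General Framework

The server distributes random partitions, collects one group index from each user, and fits a frequency vector to the set estimates. Its error is described by three quantities.

**Manipulation.** With $\beta_r=1+\sqrt{r/\Lambda}$, let
$$M(\mu)=\min\Big\{1,\ \min_{1\le r\le d}\big(\mathrm{tail}_r(\mu)+\alpha\beta_r\big)\Big\}.$$

**Noise.** Let
$$N(\mu)=\sum_{j=1}^dg(\mu_j),\qquad g(x)=\min\Big\{x,\ \sqrt{(x+1/\Lambda)/n}\Big\}.$$

**Detection.** For $L>0$, let $\tau(L)$ be the positive solution $t$ of $nt\ln(1+\Lambda t)=L$. Put
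$$L_j=\ln(ed/j),\qquad\tau_j=\tau(L_j),\qquad\sigma=\tau(1),\qquad\kappa=129.$$
Let $m$ be the largest $j$ with $\mu_{(j)}\ge\kappa\tau_j$, or $m=0$ if there is none. The mass of the symbols that are too rare to be located is
$$D(\mu)=\mathrm{tail}_m(\mu).$$

Finally, let $\Psi(\mu)=M(\mu)+N(\mu)+D(\mu)$. Only $M$ depends on the attacker. Appending unused symbols to the alphabet changes neither $M$ nor $N$, and $D\lesssim N\ln(ed)$ always holds (Appendix A).

## 5. Frequency Estimation

### 5.1. Method Description

**Pre-defined information $\mathbf s_i$.** Let $k=\lceil e^\epsilon\rceil$. The vectors $\mathbf s_i\in[k]^d$ have independent uniform entries.

**Local randomizer.** With probability
$$\rho=\frac{e^\epsilon-1}{e^\epsilon+k-1},$$
user $i$ sends $Y_i=s_{i,x_i}$. Otherwise the user sends a uniform element of $[k]$. This is the local hashing randomizer of [10]. The server replaces any message outside $[k]$ by $1$.

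**The aggregator.** Let $S_i=\{l:s_{il}=Z_i\}$ be the set of symbols supported by report $i$. For a set $A$ of size $a\ge1$, define
$$F(A)=\frac1{\rho c_a}\Big(\frac1n\sum_{i=1}^n\mathbf 1\big(|S_i\cap A|>\lfloor a/k\rfloor\big)-\pi_a\Big),\tag{2}$$
in which
$$\pi_a=\mathrm P\big(\mathrm{Bin}(a,\tfrac1k)>\lfloor a/k\rfloor\big),\qquad c_a=(1-\tfrac1k)\,\mathrm P\big(\mathrm{Bin}(a-1,\tfrac1k)=\lfloor a/k\rfloor\big).$$
For a candidate $v\in\Delta$, define the rank and the noise allowance of $A$ by
$$\mathrm{rk}_v(A)=\big|\{l:v_l\ge\min_{j\in A}v_j\}\big|,\qquad\delta_v(A)=32\min\{a\tau_a,\ \sigma\,\mathrm{rk}_v(A)\}.$$
Few sets consist only of top-ranked symbols, so these sets need a smaller allowance. The server solves
$$\min_{v\in\Delta,\ t\ge0}t\quad\text{subject to}\quad|F(A)-v(A)|\le\delta_v(A)+t\beta_{|A|}\ \text{ for all }A\ne\emptyset.\tag{3}$$
The variable $t$ stands in for the unknown attack size.

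> **Algorithm 1: Frequency estimation**
>
> **Input:** values $x_1,\dots,x_n\in[d]$; privacy budget $\epsilon$
>
> 1. *Server:* draw $\mathbf s_i$ and send it to user $i$.
> 2. *User $i$:* send $Y_i$.
> 3. *Server:* receive $Z_1,\dots,Z_n$ and compute (2) for all nonempty $A$.
> 4. **Return** $\hat\mu=v$ for a minimizer $(v,t)$ of (3).

A minimizer exists, because $\mathrm{rk}_v(A)$ is upper semicontinuous in $v$ and the feasible set is therefore closed. It can be found by solving one linear program with $2^{O(d)}$ constraints for each weak ordering of the coordinates. This is impractical for large $d$, and Section 6 gives a fast alternative.

**Optimal attack.** Our lower bound perturbs each frequency with a random sign, by an amount proportional to $\min\{\mu_j,\lambda\}$ for a suitable level $\lambda$. The attacker then erases the perturbation from the reports. Appendix D gives the construction, which works against every sequentially interactive protocol.

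### 5.2. Theoretical Analysis

**Theorem 1.** *(Privacy guarantee) Algorithm 1 is $\epsilon$-LDP.*

*(Performance guarantee) Let $n\ge1$ and $0\le q\le n$, and let the values $x_i$ be fixed or independent. Under every attack,*
$$\mathbb E\|\hat\mu-\mu\|_1\lesssim M(\mu)+N(\mu)+D(\mu).\tag{4}$$
*In particular,*
$$\mathbb E\|\hat\mu-\mu\|_1\lesssim\frac d{\sqrt{n\Lambda}}+\sqrt{\frac dn}+\alpha\Big(1+\sqrt{\frac d\Lambda}\Big).\tag{5}$$

Privacy holds because, given $\mathbf s_i$, every output has probability $e^\epsilon/(e^\epsilon+k-1)$ or $1/(e^\epsilon+k-1)$. The performance guarantee is proved in Appendix C. That proof allows corrupted sets $S_i$ to be arbitrary. It therefore also applies when users draw their own $\mathbf s_i$ and the attacker can forge them.

For $\epsilon\le\ln d$ we have $\Lambda\le d$, so (5) is (1) without the factor $\sqrt{\ln n}$. For $\epsilon>\ln d$, RobustLDP is plain $d$-ary randomized response. On a fixed dataset, its noise term $d/\sqrt{ne^\epsilon}$ can then be smaller than ours, and we claim no improvement in that case.

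The next theorem shows that all three terms of (4) are necessary.

**Theorem 2.** *(Lower bound, i.i.d. data) Let $K=32\kappa=4128$. For all $n\ge1$, $0\le q\le n$ and $\mu\in\Delta$,*
$$\mathcal R(\mathcal B_2(\mu))\gtrsim(1-\mu_{(1)})\big(M(\mu)+N(\mu)\big),\tag{6}$$
$$\mathcal R(\mathcal B^*_K(\mu))\gtrsim(1-\mu_{(1)})\,\Psi(\mu).\tag{7}$$

The proof is in Appendix D. By (6), the manipulation term cannot be improved even by a protocol that knows every labeled frequency within a factor of two. The larger neighborhood is used only for $D$. Some factor like $1-\mu_{(1)}$ is needed in (6), since $\mathcal B_2(\mu)=\{\mu\}$ for a point mass.

**Corollary 1.** *For i.i.d. data from any $\mu$ with $\mu_{(1)}<1$, and under every attack, Algorithm 1 satisfies*
$$\mathbb E\|\hat\mu-\mu\|_1\lesssim\frac{\mathcal R(\mathcal B^*_K(\mu))}{1-\mu_{(1)}}.$$
*It is thus instance-optimal at every $\mu$ with, say, $\mu_{(1)}\le0.99$, simultaneously for all $q$.*

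## 6. Fast Frequency Estimation

### 6.1. Method Description

The users are unchanged. The server computes only the singleton estimates $\tilde\mu_j=F(\{j\})$ and returns
$$\hat\mu_j=(\tilde\mu_j-\lambda)_+,\tag{8}$$
in which $\lambda\in\mathbb R$ makes the entries sum to one. This is Euclidean projection onto $\Delta$, a standard post-processing step [11]. The running time is $O(nd+d\ln d)$.

### 6.2. Theoretical Analysis

**Theorem 3.** *In the setting of Theorem 1, let $\ell=\ln(ek/\alpha)$. Under every attack and for every $r\in[d]$, the estimate (8) satisfies*
$$\mathbb E\|\hat\mu-\mu\|_1\lesssim N(\mu)+\mathrm{tail}_r(\mu)+r\sqrt{\frac{L_r}{n\Lambda}}+\frac{rL_r}n+\alpha\Big(\ell+\sqrt{\frac{r\ell}\Lambda}\Big).\tag{9}$$
*Consequently, its error is $O(N(\mu)\ln(ed)+M(\mu)\ell)$. If $q=0$, the terms containing $\ell$ are omitted.*

The proof is in Appendix E. Unlike Theorem 1, this result relies on the server generating the vectors $\mathbf s_i$.

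## 7. $\ell_1$ Mean Estimation

### 7.1. Method Description

User $i$ now holds $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|_1\le1$, and $\mu=\frac1n\sum_i\mathbf x_i$. We use the randomized rounding of [2]. The user draws the symbol $(j,+)$ with probability $(x_{ij})_+$, the symbol $(j,-)$ with probability $(-x_{ij})_+$, and a dummy symbol otherwise. Algorithm 1 is run on these $2d+1$ symbols. From its output $\hat p$, the server computes $\hat\mu_j=\hat p_{j,+}-\hat p_{j,-}$.

### 7.2. Theoretical Analysis

**Corollary 2.** *This protocol is $\epsilon$-LDP. Under every attack, $\mathbb E\|\hat\mu-\mu\|_1\lesssim\Psi(p)$, in which $p$ is the average law of the rounded symbols. For $1\le\epsilon\le\ln d$, the error is $O(d/\sqrt{ne^\epsilon}+\alpha\sqrt{d/e^\epsilon})$.*

*Proof.* Randomizing the input of an $\epsilon$-LDP randomizer preserves $\epsilon$-LDP. The rounded symbols are independent and $\mu_j=p_{j,+}-p_{j,-}$, so $\|\hat\mu-\mu\|_1\le\|\hat p-p\|_1$. Now apply Theorem 1. ∎

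In the same range, Theorem 2 of [1] gives $O(d/\sqrt{n\epsilon}+\alpha\sqrt d)$.

## 8. Evaluation

We evaluate $M$ analytically and report no numerical experiments. With $y=\alpha/\sqrt\Lambda\in(0,1/2]$, the task is to minimize $\alpha+\mathrm{tail}_r(\mu)+y\sqrt r$.

**Sparse data.** If $\mu$ has $r$ nonzero entries, then $M\le\min\{1,\alpha+y\sqrt r\}$. This is the exact order when these entries are equal.

**Zipf data.** Let $\mu_j\propto j^{-\omega}$ with $\omega>1$, and let constants depend on $\omega$. Then $\mathrm{tail}_r\lesssim r^{1-\omega}$, with a matching lower bound for $r\le d/2$. The two terms that depend on $r$ balance at $r_0=\lceil y^{-2/(2\omega-1)}\rceil$. Taking $r=\min\{r_0,d\}$ gives the entry in Table 1, which is the exact order of $M$ when $d\ge2r_0$. For $\omega=2$ and constant $\epsilon$, the optimal manipulation error on a large alphabet is thus $\Theta(\alpha^{2/3})$. A small constant fraction of corrupted users can be tolerated, whereas (1) requires $\alpha\lesssim1/\sqrt{d\ln n}$.

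**Geometric data.** If $\mu_j\propto2^{-j}$, then $\mathrm{tail}_r\le2^{-r}$. Taking $r=\min\{d,\lceil\log_2(1/y)\rceil\}$ gives $M\lesssim\alpha+y\sqrt{\ln(1/y)}$.

## 9. Related Work

**LDP protocols without attacks.** Worst-case rates, and the contraction of KL divergence that Lemma 5 adapts, go back to Duchi et al. [12]. Acharya et al. [13] determine the rate for exactly sparse distributions when $\epsilon=O(1)$. They also remark that projection onto the simplex adapts to sparsity. Theorem 3 extends this effect to arbitrary tails and corrupted reports.

**Instance-dependent estimation.** Local benchmarks have been studied under LDP [14], under central privacy [8], under communication constraints [15], and without constraints [9]. These works have no attacker. Ndaoud [16] showed in the Gaussian model that the logarithmic cost of an unknown support disappears for strong signals. The rank-dependent allowance in (3) achieves a similar effect.

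**Attacks and defenses.** The closest results are the worst-case bounds of [1], [2], [4], [5]. Our attack uses the coupling method of [4] and the paired perturbations of Paninski [17], with amplitudes fitted to $\mu$. Program (3) is a minimum distance estimator in the tradition of [18], [19]. Sun et al. [20] restrict attackers by cryptographic verification and obtain manipulation error of order $\alpha\sqrt d/\epsilon$ for $\epsilon\le1$. Zhao et al. [21] treat users who each hold a sparse vector. They exactly debias a statistic clipped by the user, which is related in spirit to (2). Their bounds also grow with $\sqrt d$.

## 10. Conclusion

For i.i.d. data that are not close to a point mass, the cost of manipulation in locally private frequency estimation is $M(\mu)$ up to constants. One non-interactive protocol attains this cost, together with the instance-optimal statistical error, without knowing the data or the attack size. It remains open whether a polynomial-time aggregator can do so without the logarithmic factors of Theorem 3.

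## Appendix A. Elementary Estimates

In all appendices we label the symbols so that $\mu_1\ge\dots\ge\mu_d$, and we drop the argument $\mu$ from $M,N,D$ and $\mathrm{tail}_r$.

**The randomizer.** From $e^\epsilon\le k<e^\epsilon+1$ and $\Lambda=e^\epsilon(1-e^{-\epsilon})^2\le(e^\epsilon-1)^2$, we get
$$k\ge\Lambda,\qquad\rho\ge\frac{1-e^{-\epsilon}}2,\qquad k\rho^2\ge\frac\Lambda4,\qquad\frac1\rho\le2+\frac2{\sqrt\Lambda}\le3+\frac1\Lambda.\tag{10}$$

**The thresholds.** The function $\tau$ is increasing, so $\tau(L)/L=1/(n\ln(1+\Lambda\tau(L)))$ is decreasing. Hence $\tau$ is subadditive and $\sigma\le\tau_j\le L_j\sigma$. For $1\le a\le m$ we have $L_a\le L_m+m/a$, and therefore
$$a\tau_a\le a\tau_m+m\sigma\le2m\tau_m.\tag{11}$$
Applying $x/(1+x)\le\ln(1+x)\le x$ to the equation that defines $\sigma$ gives
$$(n\Lambda)^{-1/2}\le\sigma\le\sigma':=(n\Lambda)^{-1/2}+1/n.\tag{12}$$

**The noise term.** For $x\in[0,1]$, both $\min\{x,(n\Lambda)^{-1/2}\}$ and $\min\{x,1/n\}$ are at most $g(x)$. Also $g(x)\ge x/\sqrt n$, and $\mu_j\ge\sigma$ for $j\le m$. Thus
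$$\min\{x,\sigma'\}\le2g(x),\qquad n^{-1/2}\le N,\qquad m\sigma\le2N.\tag{13}$$
For $j>m$ we have $\mu_j<\kappa L_j\sigma$. Together with (12) and (13), this gives $D\le2\kappa N\ln(ed)$.

## Appendix B. Unbiasedness and Concentration of the Set Estimates

Let $\xi_i\sim\mathrm{Bernoulli}(\rho)$ indicate that user $i$ takes the first branch of the randomizer. Let $\mathcal G$ denote the collection of all $x_i$ and $\xi_i$, and put
$$\nu_j=\frac1{n\rho}\sum_{i=1}^n\xi_i\mathbf 1(x_i=j).$$
Then $\nu_j\ge0$, $\mathbb E\nu_j=\mu_j$, and $\mathrm{Var}\,\nu_j\le\mu_j/(n\rho)\le3(\mu_j+1/\Lambda)/n$ by (10). Hence $\mathbb E|\nu_j-\mu_j|\le2g(\mu_j)$, and
$$\mathbb E\|\nu-\mu\|_1\le2N.\tag{14}$$

Let $S_i^0$ and $F_0$ be the versions of $S_i$ and $F$ computed from the honest messages. Given $\mathcal G$, the sets $S_i^0$ are independent. Each contains every symbol independently with probability $1/k$, except that it always contains $x_i$ when $\xi_i=1$.

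**Lemma 1.** *Let $|A|=a\ge1$ and $b_a=1/(\rho c_a)$. Then $\mathbb E[F_0(A)\mid\mathcal G]=\nu(A)$. Changing one report changes $F(A)$ by at most $b_a/n$, and*
$$\frac1\rho\le b_a\le\frac2\rho\sqrt{1+\frac{12a}k}\le18\beta_a.$$

*Proof.* The $i$-th indicator in (2) has conditional mean $\pi_a$ unless $\xi_i=1$ and $x_i\in A$. In that case one Bernoulli$(1/k)$ summand of $|S_i^0\cap A|$ is replaced by $1$. This changes the indicator exactly when that summand was $0$ and the other $a-1$ summands add up to $\lfloor a/k\rfloor$. The mean is then $\pi_a+c_a$, which proves the first claim. The second claim is immediate from (2).

An integer-valued variable with variance $V$ has an atom of mass at least $(1+12V)^{-1/2}$. To see this, add an independent uniform variable on $[-\frac12,\frac12]$, and recall that a density bounded by $h$ has variance at least $1/(12h^2)$. Since $\lfloor a/k\rfloor$ is a mode of $\mathrm{Bin}(a-1,1/k)$, we obtain $1\ge c_a\ge\frac12(1+12a/k)^{-1/2}$. Finally, (10) gives
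$$\frac2\rho\sqrt{1+\frac{12a}k}\le4+\frac4{\sqrt\Lambda}+4\sqrt{\frac{12a}\Lambda}\le18\beta_a.\qquad∎$$

**Lemma 2.** *If $1\le|A|\le r$ and $L>0$, then*
$$\mathrm P\big(|F_0(A)-\nu(A)|>32r\tau(L)\mid\mathcal G\big)\le2e^{-4rL}.$$

*Proof.* Write $a=|A|$ and $t=\tau(L)$.

*1) $a/k\ge1/4$.* Lemma 1 and (10) give $b_a^2\le64a/(k\rho^2)\le256r/\Lambda$. The exponent in Hoeffding's inequality is
$$2n(32rt)^2/b_a^2\ge8rn\Lambda t^2\ge8rL.$$

*2) $a/k<1/4$.* Now $k\ge5$, so $e^\epsilon>4$ and $\rho\ge3/8$. Also $c_a=(1-1/k)^a\ge3/4$, so $b_a\le4$. The indicators in (2) are $\mathbf 1(S_i^0\cap A\ne\emptyset)$. Given $\mathcal G$, each is either constant or has mean at most $a/k$, so their sum has variance at most $nr/k$. The event requires this sum to deviate from its mean by at least $8nrt$. The exponent in Bennett's inequality is $4nrt\ln(1+8kt)$, which is at least $4rL$ because $k\ge\Lambda$. ∎

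## Appendix C. Proof of Theorem 1

Let $u=\nu/\|\nu\|_1$, or $u=\mu$ if $\nu=0$. In both cases $u\in\Delta$ is determined by $\mathcal G$, and
$$\|u-\nu\|_1=\big|1-\|\nu\|_1\big|\le\|\nu-\mu\|_1.$$
Put $\eta=\|u-\mu\|_1$. By (14), $\mathbb E\eta\le4N$.

**Feasibility of $u$.** Define
$$W=\max_{A\ne\emptyset}\frac{\big(|F_0(A)-\nu(A)|-\delta_u(A)\big)_+}{\beta_{|A|}},$$
and condition on $\mathcal G$. There are at most $e^{aL_a}$ sets of size $a$, and we apply Lemma 2 to them with $r=a$ and $L=L_a$. The sets with $\mathrm{rk}_u(A)=r$ all lie within one set of $r$ symbols, and we apply Lemma 2 to them with this $r$ and $L=1$. A union bound gives
$$\mathrm P(W>0\mid\mathcal G)\le\sum_{a\ge1}2e^{-3a}+\sum_{r\ge1}2(2e^{-4})^r<\frac12.$$
By Lemma 1, changing one $S_i^0$ changes $W$ by at most $18/n$. The Efron–Stein inequality then yields
$$\tfrac12\big(\mathbb E[W\mid\mathcal G]\big)^2\le\mathrm{Var}(W\mid\mathcal G)\le81/n,$$
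in which the first step uses $\mathrm P(W=0\mid\mathcal G)\ge1/2$.

Now set
$$\Gamma=W+18\alpha+18\rho\big|1-\|\nu\|_1\big|.$$
Since $\rho\|\nu\|_1$ is the average of the $\xi_i$, we have
$$\mathbb E\Gamma\lesssim\alpha+n^{-1/2}.\tag{15}$$
Lemma 1 gives $|F(A)-F_0(A)|\le18\alpha\beta_{|A|}$ under every attack, and it gives $18\rho\beta_{|A|}\ge1$. By the triangle inequality, $(u,\Gamma)$ is feasible for (3). The optimal $t$ is therefore at most $\Gamma$, and the output $v=\hat\mu$ satisfies
$$u(A)-v(A)\le\delta_u(A)+\delta_v(A)+2\Gamma\beta_{|A|}\quad\text{for all }A\ne\emptyset.\tag{16}$$

**From sets to the $\ell_1$ error.** The next step is deterministic.

**Lemma 3.** *If (16) holds and $1\le r\le m$, then $\|u-v\|_1\lesssim\mathrm{tail}_r+\eta+\Gamma\beta_r+m\sigma$.*

*Proof.* Put $T=[r]$, $U=\mathrm{tail}_r+\eta+\Gamma\beta_r$, $H=m\tau_m$, and $A=\{j\in T:u_j>v_j\}$. Empty sets contribute zero in what follows. Since $u$ and $v$ have equal mass,
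$$\tfrac12\|u-v\|_1\le u(T^c)+u(A)-v(A),\qquad u(T^c)\le\mathrm{tail}_r+\eta.\tag{17}$$
By (11), $\delta_u(A)+\delta_v(A)\le128H$. Hence (16) and (17) give $\frac12\|u-v\|_1\le2U+128H$. This proves the lemma if $U\ge H$.

Suppose that $U<H$. Then $u(T^c)\le H$ and
$$v(T^c)\le u(T^c)+\tfrac12\|u-v\|_1\le131H.$$
So each of $u$ and $v$ has at most $r+131m\le132m$ entries that are at least $\tau_m$. Split $A$ into $A_1=\{j\in A:v_j\ge\tau_m\}$ and $A_2=A\setminus A_1$.

On $A_1$ we have $u_j>v_j\ge\tau_m$, so both ranks of $A_1$ are at most $132m$. By (16),
$$u(A_1)-v(A_1)\le64\cdot132\,m\sigma+2\Gamma\beta_r.$$

Let $a=|A_2|$ and $X=u(A_2)-v(A_2)$. On $A_2$ we have $\mu_j\ge\mu_m\ge129\tau_m$ and $v_j<\tau_m$. Hence $X+\eta\ge128a\tau_m$. By (16) and (11),
$$X\le64a\tau_m+64m\sigma+2\Gamma\beta_r\le\tfrac12(X+\eta)+64m\sigma+2\Gamma\beta_r.$$
Thus $X\le\eta+128m\sigma+4\Gamma\beta_r$. Substituting the bounds for $A_1$ and $A_2$ into (17) finishes the proof. ∎

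**Proof of (4).** The error never exceeds $2$, so we may assume that $m\ge1$ and $M<1$. Let $r^*$ attain the minimum in the definition of $M$, and take $r=\min\{r^*,m\}$. Then $\mathrm{tail}_r+\alpha\beta_r\le M+D$. By (12) and (13),
$$\beta_r/\sqrt n\le n^{-1/2}+m\sigma\le3N.$$
Lemma 3, (15) and $\mathbb E\eta\le4N$ now give
$$\mathbb E\|\hat\mu-\mu\|_1\le\mathbb E\eta+\mathbb E\|u-v\|_1\lesssim M+N+D.$$

**Proof of (5).** We have $M\le\alpha\beta_d$, and $N\le\sqrt{d/n}+d/\sqrt{n\Lambda}$ by the Cauchy–Schwarz inequality. Since $\sum_jL_j\le2d$, (12) gives
$$D\le\min\{1,2\kappa d\sigma\}\lesssim\frac d{\sqrt{n\Lambda}}+\min\Big\{1,\frac dn\Big\}\le\frac d{\sqrt{n\Lambda}}+\sqrt{\frac dn}.\qquad∎$$

## Appendix D. Proof of Theorem 2

Fix a sequentially interactive protocol. Its *transcript* consists of the server's coins and the received messages.

For an $\epsilon$-LDP randomizer $Q$, let $Q_x$ be the output density on input $x$ with respect to a common dominating measure. Write $Qp=\sum_xp_xQ_x$ and $\underline Q=\min_xQ_x$. For all $p,p'\in\Delta$, privacy gives $\underline Q\le Qp\le e^\epsilon\underline Q$, and so
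$$|Qp-Qp'|\le(e^\epsilon-1)\underline Q,\qquad\int|Qp-Qp'|\le2(1-e^{-\epsilon}).\tag{18}$$

**Lemma 4.** *For all inputs $x,x'$, we have $\int(Q_x-Q_{x'})^2/Q_1\le2\Lambda$.*

*Proof.* Multiply the two bounds in (18) and use $\underline Q\le Q_1$. ∎

**Lemma 5.** *Let $p,p'\in\Delta$ have total variation distance at most $t$. Without attack, the KL divergence between their transcript laws is at most $n\min\{2t\ln(1+\Lambda t),\ \chi^2(p\|p')\}$.*

*Proof.* Write $p-p'=t'(p_+-p_-)$ with $p_\pm\in\Delta$ and $t'\le t$, and apply (18) to $p_\pm$. This gives
$$\Big|\ln\frac{Qp}{Qp'}\Big|\le\ln\big(1+t(e^\epsilon-1)\big),\qquad\int|Qp-Qp'|\le2t(1-e^{-\epsilon}).$$
Therefore
$$\mathrm{KL}(Qp\|Qp')\le\int(Qp-Qp')\ln\frac{Qp}{Qp'}\le2t(1-e^{-\epsilon})\ln\big(1+t(e^\epsilon-1)\big)\le2t\ln(1+\Lambda t).$$
The last step uses $c\ln(1+x)\le\ln(1+cx)$ for $c\in[0,1]$. Data processing also gives $\mathrm{KL}(Qp\|Qp')\le\chi^2(p\|p')$. Both bounds hold for every $Q$, so the chain rule completes the proof. ∎

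**Paired perturbations.** For $i\le\lfloor d/2\rfloor$, choose $0\le w_i\le\mu_{2i}/2$ and independent uniform signs $z_i$. Define $\mu^z\in\mathcal B_2(\mu)$ by
$$\mu^z_{2i-1}=\mu_{2i-1}+z_iw_i,\qquad\mu^z_{2i}=\mu_{2i}-z_iw_i,$$
leaving the last entry unchanged if $d$ is odd. Let $\hat z_i\in\{\pm1\}$ be the sign of $(\hat\mu-\mu)_{2i-1}-(\hat\mu-\mu)_{2i}$, with ties broken arbitrarily. Then
$$\|\hat\mu-\mu^z\|_1\ge\sum_i2w_i\mathbf 1(\hat z_i\ne z_i).\tag{19}$$
We will also use that $\sum_ia_{2i}\ge\frac12\sum_{j\ge2}a_j$ for every nonincreasing nonnegative sequence.

**The manipulation term.** If $q=0$ then $M=0$, so let $q\ge1$. For any fixed $Q$, the Cauchy–Schwarz inequality and Lemma 4 give
$$\mathbb E_z\Big(\int|Q\mu^z-Q\mu|\Big)^2\le\sum_iw_i^2\int\frac{(Q_{2i-1}-Q_{2i})^2}{Q_1}\le2\Lambda\|w\|_2^2.$$
Since also $\mathrm{TV}(\mu^z,\mu)=\|w\|_1$, we obtain
$$\mathbb E_z\mathrm{TV}(Q\mu^z,Q\mu)\le\min\{\|w\|_1,\sqrt\Lambda\|w\|_2\}.\tag{20}$$

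Suppose that the right side of (20) is at most $\alpha/4$, and let the data be drawn from $\mu^z$. Consider first an attacker with no budget. When a user applies $Q$, this attacker uses a maximal coupling to turn the message, whose law is $Q\mu^z$, into one with law $Q\mu$. For every $z$, the transcript then has the law of an honest run on $\mu$. Hence the transcript, and every randomizer selected during the run, is independent of $z$. It follows that the right side of (19) has mean $\|w\|_1$. By (20), the expected number of changed messages is at most $q/4$.

The real attacker follows this strategy but stops after $q$ changes. By Markov's inequality, the two runs differ with probability at most $1/4$. The right side of (19) is at most $2\|w\|_1$, so
$$\mathcal R(\mathcal B_2(\mu))\ge\|w\|_1/2.\tag{21}$$

It remains to choose $w$. Call a vector $\theta$ *admissible* if $0\le\theta_i\le\mu_{2i}$ for all $i$ and $\min\{\|\theta\|_1,\sqrt\Lambda\|\theta\|_2\}\le\alpha$. Then (21) applies to $w=\theta/4$. If $\theta_i=\mu_{2i}$ is admissible, then $\|\theta\|_1\ge(1-\mu_1)/2\ge(1-\mu_1)M/2$, which suffices.

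Otherwise, scaling this vector gives an admissible one with $\ell_1$ norm $\alpha$. By continuity, there is also a $\lambda>0$ such that $\theta_i=\min\{\mu_{2i},\lambda\}$ satisfies $\|\theta\|_2^2=\alpha^2/\Lambda$. For this second vector, let $G=\|\theta\|_1$ and $h=|\{i:\mu_{2i}>\lambda\}|$. The inequalities
$$G\ge h\lambda,\qquad\lambda G\ge\|\theta\|_2^2,\qquad G\ge\|\theta\|_2$$
imply $3G^2\ge(2h+1)\alpha^2/\Lambda$. For $r=\min\{2h+1,d\}$ we also have $\mathrm{tail}_r\le2\sum_{i>h}\mu_{2i}\le2G$. Thus $M\le\alpha+4G$, and one of the two admissible vectors has $\ell_1$ norm at least $M/5$. In all cases,
$$\mathcal R(\mathcal B_2(\mu))\gtrsim(1-\mu_1)M.\tag{22}$$

**The noise term.** Use no attack, and take $w_i=g(\mu_{2i})/8$. Flipping a sign $z_i$ with $w_i>0$ moves $\mu^z$ by $2w_i$ in total variation and by at most $16w_i^2/\mu_{2i}$ in $\chi^2$ divergence. By Lemma 5, the two transcript laws have KL divergence at most
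$$16nw_i^2\min\Big\{\Lambda,\frac1{\mu_{2i}}\Big\}\le\frac{32nw_i^2}{\mu_{2i}+1/\Lambda}\le\frac12.$$
Pinsker's inequality gives $\mathrm P(\hat z_i\ne z_i)\ge1/4$. From (19),
$$\mathcal R(\mathcal B_2(\mu))\ge\frac1{32}\sum_{j\ge2}g(\mu_j)\ge\frac{1-\mu_1}{32}N.\tag{23}$$
The last step holds because $g(x)/x$ is nonincreasing, so that $g(\mu_1)\le\mu_1N$. Inequalities (22) and (23) prove (6).

**The detection term.** Since $\mathcal B_2(\mu)\subseteq\mathcal B^*_K(\mu)$, only $D$ remains. Let $j_0=\max\{m+1,2\}$, so that $\sum_{j\ge j_0}\mu_j\ge(1-\mu_1)D$. Define
$$J=\{j\ge j_0:\mu_j\ge4\kappa K\sigma\}.$$
Every $j\ge j_0$ outside $J$ has $\mu_j\le8\kappa Kg(\mu_j)$ by (12) and (13), so (23) accounts for these symbols. It suffices to prove $\mathcal R(\mathcal B^*_K(\mu))\gtrsim\mu(J)$ when $J\ne\emptyset$.

For $j\in J$ we have $4\kappa K\sigma\le\mu_j<\kappa\tau_j\le\kappa L_j\sigma$. Hence $L_j\ge8$, that is, $j\le e^{-7}d$. In particular $m<d/2$, so every $l>d/2$ satisfies $\mu_l<\kappa\tau_l\le2\kappa\sigma$.

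The set $J$ is an interval that starts at $j_0$. Let $J'=J\cap\{j_0,j_0+2,\dots\}$, so that $\mu(J')\ge\mu(J)/2$. Also $\mu(J')\le1/2$, since each element of $J'$ has a predecessor outside $J'$ with at least the same mass. Divide the entries in $J'$ by $K$ and renormalize, which multiplies all entries by a factor in $[1,2]$. The result $p$ lies in $\mathcal B_K(\mu)$ and satisfies
$$\max\{2p_l,\ \mu_j/K\}\le p_j\le\tau_j/16\qquad(j\in J',\ l>d/2).\tag{24}$$

Give each $j\in J'$ a set $G_j\subseteq\{l:l>d/2\}$ of size $\lceil\sqrt{ed/j}\rceil$. These sets can be chosen disjoint, because
$$\sum_{j\le e^{-7}d}2\sqrt{ed/j}\le4e^{-3}d<d/2.$$
Draw $V_j$ uniformly from $G_j$, independently over $j$. Let $p^V\in\mathcal B^*_K(\mu)$ be obtained from $p$ by exchanging entries $j$ and $V_j$ for every $j\in J'$. Use no attack.

Fix $j$ and condition on all other $V_{j'}$. The choices $V_j=l$ and $V_j=l'$ give distributions at total variation distance $p_j-\min\{p_l,p_{l'}\}\le\tau_j/16$. By Lemma 5 and the definition of $\tau_j$, their transcripts have KL divergence at most $L_j/8$. Since $\ln|G_j|\ge L_j/2\ge4$, Fano's inequality shows that every guess of $V_j$ is wrong with probability at least $1/2$.

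By (24), the restrictions of any two of these distributions to $G_j$ are at $\ell_1$ distance at least $p_j$. Guess $V_j$ by the restriction nearest to $\hat\mu$. A wrong guess implies an error of at least $p_j/2$ on $G_j$. Summing over the disjoint sets $G_j$,
$$\mathbb E\|\hat\mu-p^V\|_1\ge\frac14\sum_{j\in J'}p_j\ge\frac{\mu(J)}{8K}.$$
This proves (7). ∎

## Appendix E. Proof of Theorem 3

Fix $r$. Let $\zeta=\tilde\mu-\mu$ and $\Theta=\max_{|A|\le r}|\zeta(A)|$.

**The projection.** We claim that
$$\|\hat\mu-\mu\|_1\le2\,\mathrm{tail}_r+4\Theta.\tag{25}$$
If $\lambda\le\Theta/r$, then
$$\sum_j(\mu_j-\hat\mu_j)_+\le\mathrm{tail}_r+\sum_{j\le r}(\lambda-\zeta_j)_+\le\mathrm{tail}_r+2\Theta.$$
If $\lambda>\Theta/r$, then fewer than $r$ indices have $\zeta_j>\lambda$, and so
$$\sum_j(\hat\mu_j-\mu_j)_+\le\sum_j(\zeta_j-\lambda)_+\le\Theta.$$
Both left sides equal $\frac12\|\hat\mu-\mu\|_1$, which proves (25).

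Let $\tilde\mu^0_j=F_0(\{j\})$, and split
$$\zeta=(\nu-\mu)+(\tilde\mu^0-\nu)+(\tilde\mu-\tilde\mu^0).$$
By (14), the first part contributes at most $2N$ to $\mathbb E\Theta$. For the other parts, note that $\pi_1=1/k$, that $c_1=1-1/k\ge1/2$, and that $\rho\ge1/4$ when $k\ge3$. For variables as in the maximal inequality, (10) therefore gives
$$\frac{\mathbb E\max_j|X_j|}{n\rho c_1}\lesssim\frac1n\Big(\sqrt{\frac{V\ln(2J)}\Lambda}+\ln(2J)\Big).\tag{26}$$

**The error by honest execution.** Given $\mathcal G$, the variable $n\rho c_1(\tilde\mu^0-\nu)(A)$ is a sum of at most $nr$ independent centered Bernoulli$(1/k)$ variables. There are at most $e^{rL_r}$ sets with $|A|\le r$. By (26), this part contributes
$$O\Big(r\sqrt{\frac{L_r}{n\Lambda}}+\frac{rL_r}n\Big).$$

**The error caused by manipulation.** Enlarge the corrupted set to exactly $q\ge1$ users. For a set $\mathcal C$ of $q$ users, messages $z\in[k]^{\mathcal C}$ and $|A|\le r$, define
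$$X(\mathcal C,z,A)=\sum_{i\in\mathcal C}\sum_{l\in A}\Big(\mathbf 1(s_{il}=z_i)-\frac1k\Big).$$
Under any attack, $n\rho c_1(\tilde\mu-\tilde\mu^0)(A)$ is the difference of two members of this family. Each member is a sum of at most $qr$ independent centered Bernoulli$(1/k)$ variables. The family has at most $\binom nqk^qe^{rL_r}\le e^{q\ell+rL_r}$ members. By (26) and $q\le n$, this part contributes
$$O\Big(r\sqrt{\frac{L_r}{n\Lambda}}+\frac{rL_r}n+\alpha\sqrt{\frac{r\ell}\Lambda}+\alpha\ell\Big).$$
Together with (25), these bounds prove (9).

**The simplified bound.** Let $r_1=|\{j:\mu_j>\sigma'\}|$. By (13), $\mathrm{tail}_{r_1}+r_1\sigma'\le2N$. If $r_1=0$ or $M=1$, the claim holds because the error is at most $2$. Otherwise, let $r^*$ attain the minimum in $M$, and apply (9) with $r=\min\{r_1,r^*\}$. This gives $O(N\ln(ed)+M\ell)$. ∎
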